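# A Short Convergence Proof for Tabular Minimax Q Network Learning With Experience Replay

Claude

*Autonomous unpublished manuscript*

***Abstract*— Minimax Q network (M2QN) learning solves two-player zero-sum Markov games using minibatches, a target network, and experience replay. The main theorem of Zhu and Zhao states that its tabular form converges with probability one under a Robbins–Monro condition on the block step sizes. We give a short proof whose only imported probabilistic result is the convergence of $L^2$-bounded martingales. Adding the tail of the noise series to the error turns each update into a convex combination. The limit superior $L$ of the error then satisfies $L\le\gamma L$. The proof treats replayed samples as the dependent data they are, for both finite and unlimited memory. It also extends to any number of inner-loop evaluations, a case that Zhu and Zhao left open.**

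***Index Terms*— Almost sure convergence, experience replay, Markov game, martingale, minimax Q-learning, target network.**

## I. Introduction

A finite discounted two-player zero-sum Markov game (TZMG) has a minimax Q function, which is the fixed point of a contraction [1]. Minimax-Q learning estimates this function from play [2]. Zhu and Zhao [3] added the experience replay and target network of deep Q-learning [4] to obtain M2QN. Their main result [3, Th. 3] is that M2QN with a lookup table and $n=1$ inner-loop evaluation converges with probability one (w.p.1).

Their proof expands the updates over a target period, estimates the mean and variance of the result, and invokes the stochastic approximation theorem of Jaakkola *et al.* [5]. Most of the work lies in that theorem, whose proof uses a noise lemma, a rescaling lemma, and a contraction lemma.

Other routes are known for Q-learning without replay. Tsitsiklis [6] uses restarted noise processes and shrinking boxes. Regehr and Ayoub [7], following Watkins and Dayan [8], construct an auxiliary decision process and import the Robbins–Monro theorem. The shortest arguments known to us have two stages: they show that an auxiliary recursion driven by the noise converges, and then compare the algorithm with it. Szepesvári and Littman [9] obtain this recursion by freezing the target at the fixed point; see also Wainwright [10]. The recent survey of Belomestny *et al.* [11] handles the noise stage by martingale convergence, followed by an estimate of product-weighted sums.

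Replay adds a difficulty. The theorem in [5] requires a bound on the mean of the update *conditional on the past*. The calculation in [3] gives each sampled successor its true transition law. A stored successor, however, belongs to the past and may already have shaped the table. Szlak and Shamir account for this in Q-learning with unlimited memory, under a covering-time assumption in their rate analysis [12], and under convergent replay distributions in [13]. Lim and Lee [14] analyze finite memory for policy evaluation on an ergodic chain.

In this article, we prove the theorem of [3] with one identity in place of the two stages above. We need no expansion over target periods, auxiliary Q table, rescaling, or induction over epochs. The identity asks only that a series converge, and its terms need not be martingale differences. For this reason it also accommodates replay, without any covering or mixing assumption.

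The ingredients have precedents. Measuring the noise at the fixed point comes from [9] and [10]. Correcting an iterate by a sum of future noise is the perturbed-state device of stochastic approximation [15], and reducing convergence to a lemma on real sequences goes back at least to Derman and Sacks [16]. The separation of minibatch error from memory error appears in [12] and [14], and a vanishing replay bias is absorbed into the drift in [13]. Our contribution is the short, complete proof obtained by combining them, together with its extension to $n>1$.

Section II specifies the game and the algorithm, and Section III proves two lemmas. Section IV contains the theorem and its extension. Section V gives two examples showing why the sampling conventions matter, and Section VI concludes.

## II. Preliminary

### A. Two-Player Zero-Sum Markov Game

Let $(\mathcal S,\mathcal A,\mathcal O,\mathcal P,\mathcal R,\gamma)$ be a TZMG with finite state and action sets, transition law $\mathcal P$, deterministic reward $\mathcal R$, and discount factor $\gamma\in(0,1)$. We write $x=(s,a,o)$ for a triple and $\|\cdot\|$ for the maximum norm. For a table $Q$, put

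$$V_Q(s)=\max_{\pi}\min_{o}\sum_a\pi(a)Q(s,a,o),$$

where $\pi$ ranges over distributions on $\mathcal A$. Averages, minima, and maxima are nonexpansive, so

$$\|V_Q-V_{Q'}\|\le\|Q-Q'\|. \tag{1}$$

By the contraction principle, the Bellman minimax equation

$$Q^*(x)=\mathcal R(x)+\gamma\sum_{s'}\mathcal P(s'|x)V^*(s'),\qquad V^*=V_{Q^*}, \tag{2}$$

has a unique solution, and $\|Q^*\|\le\|\mathcal R\|/(1-\gamma)$.

### B. Tabular M2QN

A *record* $k$ consists of a triple $x_k$ and its successor state $s'_k$. At step $t$, the algorithm takes a learning rate $\alpha_t\in[0,1]$ and a minibatch of records $k_1^t,\dots,k_m^t$. For a quantity $g_k$ attached to records, denote its minibatch mean by

$$\langle g\rangle_t=\frac1m\sum_{l=1}^m g_{k_l^t}.$$

Let $\chi_k(x)$ be the indicator of $x_k=x$, and let $b_t(x)=\alpha_t\langle\chi(x)\rangle_t\in[0,1]$. Starting from any fixed table $Q_0$, the update [3, eq. (4)] is

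$$Q_{t+1}(x)=(1-b_t(x))\,Q_t(x)+\alpha_t\langle\chi(x)\,y^t\rangle_t. \tag{3}$$

For $n=1$ and target period $T$, the target values are

$$y_k^t=\mathcal R(x_k)+\gamma V_{Q_{\tau(t)}}(s'_k),\qquad \tau(t)=T\lfloor t/T\rfloor. \tag{4}$$

### C. Sampling

The statement in [3] does not spell out the law of the minibatch. We cover the idealization used in its proof, a finite memory as in its experiments, and the unlimited memory of its pseudocode. In each case, $\mathcal G_t$ denotes the history just before the last random draw of step $t$. It includes $\alpha_t$ and everything from earlier steps.

1) *Fresh samples.* Each minibatch consists of new records. Their triples are $\mathcal G_t$-measurable, and given $\mathcal G_t$, each successor $s'_k$ has law $\mathcal P(\cdot|x_k)$. The rates may depend on the history.

2) *Finite memory.* Step $t$ creates record $t$, and the memory $\mathcal D_t$ holds the latest $\min(M,t+1)$ records. The rates form an arbitrary deterministic sequence.

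3) *Unlimited memory.* Step $t$ creates record $t$, and $\mathcal D_t=\{0,\dots,t\}$. The rates may depend on the history.

In cases 2 and 3, let $\mathcal F_t$ be the history up to and including the choice of $x_t$. Given $\mathcal F_t$, the successor $s'_t$ has law $\mathcal P(\cdot|x_t)$. The record is stored before the minibatch is drawn, so it is $\mathcal G_t$-measurable, and $\mathcal F_t\subseteq\mathcal G_t\subseteq\mathcal F_{t+1}$. Given $\mathcal G_t$, each index $k_l^t$ is uniform on $\mathcal D_t$.

Independence within a minibatch is not required. Both players may follow arbitrary history-dependent policies, and episodes may be restarted.

## III. Two Elementary Lemmas

### A. Adding the Tail of the Noise

The first lemma is deterministic.

*Lemma 1:* Suppose that real sequences satisfy

$$z_{t+1}=(1-b_t)z_t+b_tv_t+d_t,$$

where $b_t\in[0,1]$, $\sum_t b_t=\infty$, and $\sum_t d_t$ converges, not necessarily absolutely. Then $\limsup|z_t|\le\limsup|v_t|$.

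*Proof:* The tails $h_t=\sum_{j\ge t}d_j$ tend to zero. Since $d_t+h_{t+1}=h_t$,

$$z_{t+1}+h_{t+1}=(1-b_t)(z_t+h_t)+b_t(v_t+h_t). \tag{5}$$

Take any real $\lambda>\limsup|v_t|$. From some $t_0$ on, we have $|v_t+h_t|\le\lambda$, and hence

$$|z_{t+1}+h_{t+1}|-\lambda\le(1-b_t)\big(|z_t+h_t|-\lambda\big).$$

Because $\prod_{t\ge t_0}(1-b_t)\le\exp(-\sum_{t\ge t_0}b_t)=0$, iteration gives $\limsup|z_t|\le\lambda$. ■

### B. Convergence of a Martingale Series

We use the classical theorem that a martingale with bounded second moments converges w.p.1 [17, Sec. 12.1], in the following standard local form.

*Lemma 2:* Let $(\mathcal H_t)$ be a filtration. Suppose that $d_t$ is $\mathcal H_{t+1}$-measurable, $\mathbb E[d_t|\mathcal H_t]=0$, and $|d_t|\le Cw_t$, where $C$ is a constant and $w_t\in[0,1]$ is $\mathcal H_t$-measurable. Then $\sum_t d_t$ converges w.p.1 on the event $\sum_t w_t^2<\infty$.

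*Proof:* For a positive integer $K$, the partial sums of $\sum_t d_t\mathbf 1\{w_0^2+\dots+w_t^2\le K\}$ form a martingale. Its increments are orthogonal, so its second moments are at most $C^2K$, and it converges w.p.1. On the stated event, all the indicators equal one for some $K$. ■

## IV. Convergence of Tabular M2QN

### A. Error Recursion

Let $B=\max\{\|Q_0\|,\|\mathcal R\|/(1-\gamma)\}$. Update (3) is a convex combination of an old entry and target values, and $\|\mathcal R\|+\gamma B\le B$. By induction, all entries and target values lie in $[-B,B]$.

Define the error $\Delta_t=Q_t-Q^*$ and the noise of record $k$,

$$\xi_k=\mathcal R(x_k)+\gamma V^*(s'_k)-Q^*(x_k).$$

We have $|\xi_k|\le2B$. By (2), $\xi_k$ has mean zero given the history just before $s'_k$ is drawn. It keeps the same value every time the record is replayed.

Fix a triple $x$ and omit it from $\chi$ and $b_t$. Subtracting $Q^*(x)$ from (3) gives

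$$\Delta_{t+1}(x)=(1-b_t)\Delta_t(x)+b_tu_t+e_t,\qquad e_t=\alpha_t\langle\chi\xi\rangle_t. \tag{6}$$

Here $u_t$ is the mean of $y_k^t-\mathcal R(x_k)-\gamma V^*(s'_k)$ over the minibatch entries with $x_k=x$, and is zero if there are none. By (1) and (4),

$$|u_t|\le\gamma\|\Delta_{\tau(t)}\|. \tag{7}$$

### B. Main Theorem

As in [3], the block step sizes are

$$\beta_i(x)=1-\prod_{t=iT}^{(i+1)T-1}(1-b_t(x)).$$

*Theorem 1 (Stated in [3, Th. 3]):* Consider tabular M2QN with $n=1$ on a finite TZMG, in any of the three cases of Section II-C. Suppose that w.p.1

$$\sum_i\beta_i(x)=\infty,\qquad\sum_i\beta_i(x)^2<\infty\qquad\text{for every }x. \tag{8}$$

Then $Q_t\to Q^*$ w.p.1.

*Proof:* All statements below hold w.p.1. The number $\beta_i(x)$ lies between the maximum and the sum of the $b_t(x)$ in its block. Thus (8) gives $\sum_t b_t(x)=\infty$ and $\sum_t b_t(x)^2<\infty$. Since $\alpha_t=\sum_x b_t(x)$ is a finite sum, also $\sum_t\alpha_t^2<\infty$.

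It suffices to find, for each fixed $x$, a sequence $c_t$ such that

$$c_t\to0\qquad\text{and}\qquad\sum_t(e_t-b_tc_t)\ \text{converges}. \tag{9}$$

Indeed, let $L=\limsup\|\Delta_t\|\le2B$. Apply Lemma 1 to (6) with $v_t=u_t+c_t$ and $d_t=e_t-b_tc_t$. By (7) and $\tau(t)\to\infty$, we obtain $\limsup|\Delta_t(x)|\le\gamma L$. There are finitely many triples, so $L\le\gamma L$, and $L=0$.

*Fresh samples.* Here $\mathbb E[e_t|\mathcal G_t]=0$ and $|e_t|\le2B\alpha_t$. Lemma 2 gives (9) with $c_t=0$, which finishes this case.

For the other two cases, let $[g]_t$ denote the mean of $g_k$ over $\mathcal D_t$. Suppose that the values $g_k$, $k\in\mathcal D_t$, are $\mathcal G_t$-measurable and bounded by a constant. They may also depend on $t$. Uniform sampling gives $\mathbb E[\langle g\rangle_t|\mathcal G_t]=[g]_t$, so by Lemma 2,

$$\sum_t\alpha_t\big(\langle g\rangle_t-[g]_t\big)\ \text{converges}. \tag{10}$$

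*Finite memory.* For $t\ge M-1$,

$$\alpha_t[\chi\xi]_t=\frac1M\sum_{j=0}^{M-1}\alpha_t\chi_{t-j}\xi_{t-j}.$$

The rates are deterministic, so each of the $M$ series $\sum_k\alpha_{k+j}\chi_k\xi_k$ converges by Lemma 2 with the filtration $(\mathcal F_k)$. Hence $\sum_t\alpha_t[\chi\xi]_t$ converges. Now (10) with $g=\chi\xi$ gives (9) with $c_t=0$.

*Unlimited memory.* Let $N_t=\sum_{k\le t}\chi_k$ count the stored records with triple $x$. Let $c_t$ be the mean of their noises $\xi_k$, with $c_t=0$ if there are none. Then $[\chi(\xi-c_t)]_t=0$, so (10) with $g=\chi(\xi-c_t)$ shows that the series in (9) converges.

It remains to prove $c_t\to0$. By (10) with $g=\chi$, the series $\sum_t\big(b_t-\alpha_tN_t/(t+1)\big)$ converges. But $\sum_t b_t=\infty$, whereas $\sum_t\alpha_t/(t+1)<\infty$ by the Cauchy–Schwarz inequality. Therefore $N_t\to\infty$. The weights $w_t=\chi_t/\max(N_t,1)$ are $\mathcal F_t$-measurable, their nonzero values are $1,\frac12,\frac13,\dots$, and

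$$c_t=(1-w_t)c_{t-1}+w_t\xi_t,\qquad c_{-1}=0.$$

By Lemma 2, $\sum_t w_t\xi_t$ converges. Lemma 1 with $v_t=0$ now gives $c_t\to0$. ■

In the setting of the earlier proofs without replay, the argument ends at the paragraph on fresh samples, after one use of each lemma. The rest deals with the dependence created by replay.

### C. Several Inner-Loop Evaluations and Double Q-Learning

For general $n$, M2QN refreshes a table $Q_{\rm target}$ every $T$ steps and a table $Q_{\rm eval}$ every $nT$ steps. With $\pi_{\rm eval}$ a maximin policy for $Q_{\rm eval}$, it replaces (4) by

$$y_k^t=\mathcal R(x_k)+\gamma\sum_a\pi_{\rm eval}(a|s'_k)\,Q_{\rm target}(s'_k,a,\hat o), \tag{11}$$

where $\hat o$ minimizes $\sum_a\pi_{\rm eval}(a|s'_k)Q_{\rm sel}(s'_k,a,o)$. The selecting table $Q_{\rm sel}$ is $Q_{\rm target}$ in the basic algorithm and $Q_t$ in the double Q-learning variant [3, Sec. IV-D].

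The case $n>1$ is left open in [3], because the associated policy iteration map need not be a contraction. The proof above does not use that map.

*Corollary 1:* Theorem 1 holds for every fixed $n\ge1$, with or without double Q-learning.

*Proof:* The bound $B$, recursion (6), and the proof of (9) are unchanged. We need only check that $\limsup|u_t|\le\gamma L$.

The tables $Q_{\rm target}$, $Q_{\rm sel}$, and $Q_{\rm eval}$ are all at most $nT$ steps old, and $\|Q_{t+1}-Q_t\|\le2B\alpha_t\to0$. Thus the largest distance $\delta_t$ between two of them tends to zero. The sum in (11) is within $\delta_t$ of

$$\min_o\sum_a\pi_{\rm eval}(a|s'_k)Q_{\rm sel}(s'_k,a,o),$$

which in turn is within $\delta_t$ of $V_{Q_{\rm eval}}(s'_k)$. By (1), $|u_t|\le\gamma(\|Q_{\rm eval}-Q^*\|+2\delta_t)$, and the required bound follows. ■

## V. Examples

Condition (8) alone cannot guarantee convergence under every way of using a memory. We show that neither uniform sampling nor, for finite memory, deterministic rates can simply be deleted from Section II-C.

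Both examples use $\mathcal S=\{0,1\}$, one action for each player, and $\mathcal R(s)=s$. The states $s_0,s_1,\dots$ are independent and uniform, and $m=T=n=1$. Then

$$Q^*(s)=s+\frac{\gamma}{2(1-\gamma)},\qquad \xi_k=\gamma\Big(s_{k+1}-\frac12\Big).$$

Write $k_t$ for the record replayed at step $t$, and put $Z_t=Q_t(0)+Q_t(1)$. On the event $Q_t\to Q^*$, update (3) gives

$$Z_{t+1}-Z_t=\alpha_t\big(\xi_{k_t}+\varepsilon_t\big),\qquad\varepsilon_t\to0. \tag{12}$$

In each example, (12) forces the bounded sequence $Z_t$ to tend to infinity. Convergence to $Q^*$ therefore has probability zero.

### A. Sampling That Depends on the Outcome

Use unlimited memory and $\alpha_t=1/(t+3)$. Replay the latest record whose successor is 1, or record $t$ if there is none. Eventually $\xi_{k_t}=\gamma/2$, so (12) gives $Z_t\to\infty$. Such bias is used deliberately in [13].

Condition (8) nevertheless holds. Square summability is clear. For each state $s$, the events $\{s_t=s,\ s_{t+1}=1\}$ with $t$ even are independent and have probability $1/4$. Each implies $\beta_t(s)=1/(t+3)$. Lemma 2, applied to their centered indicators divided by $t+3$, gives $\sum_t\beta_t(s)=\infty$.

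### B. Finite Memory With State-Dependent Rates

Use $M=2$ and $\alpha_t=(1+s_t)/(t+3)$. For $t\ge1$, choose $k_t\in\{t-1,t\}$ by an independent fair coin. Condition (8) follows as before from the events $\{k_t=t,\ s_t=s\}$.

For $t\ge1$, the variable $\zeta_t=(1+s_t)\xi_{k_t}$ has mean $0$ given $k_t=t$ and mean $\gamma/4$ given $k_t=t-1$. Its mean is thus $\gamma/8$. It depends only on $s_t$, $s_{t+1}$, and the coin of step $t$, so the $\zeta_t$ are independent along even times and along odd times. Applying Lemma 2 to both subsequences shows that $\sum_t(\zeta_t-\gamma/8)/(t+3)$ converges. Since $\alpha_t\xi_{k_t}=\zeta_t/(t+3)$, (12) again gives $Z_t\to\infty$.

## VI. Conclusion

The convergence of tabular M2QN follows from identity (5) and the $L^2$ martingale convergence theorem. The proof uses the step-size condition of [3] unchanged. It covers fresh samples, finite memory, and unlimited memory, and extends to every fixed $n$ and to double Q-learning.

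The argument gives no convergence rate. It also relies on each update being a convex combination, a property that lookup tables have and neural networks generally lack.

## References

[1] L. S. Shapley, "Stochastic games," *Proc. Nat. Acad. Sci. USA*, vol. 39, no. 10, pp. 1095–1100, 1953.

[2] M. L. Littman, "Markov games as a framework for multi-agent reinforcement learning," in *Proc. 11th Int. Conf. Mach. Learn.*, 1994, pp. 157–163.

[3] Y. Zhu and D. Zhao, "Online minimax Q network learning for two-player zero-sum Markov games," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 33, no. 3, 2022, doi: 10.1109/TNNLS.2020.3041469.

[4] V. Mnih *et al.*, "Human-level control through deep reinforcement learning," *Nature*, vol. 518, no. 7540, pp. 529–533, 2015.

[5] T. Jaakkola, M. I. Jordan, and S. P. Singh, "On the convergence of stochastic iterative dynamic programming algorithms," *Neural Comput.*, vol. 6, no. 6, pp. 1185–1201, 1994.

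[6] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Mach. Learn.*, vol. 16, no. 3, pp. 185–202, 1994.

[7] M. T. Regehr and A. Ayoub, "An elementary proof that Q-learning converges almost surely," 2021, *arXiv:2108.02827*.

[8] C. J. C. H. Watkins and P. Dayan, "Q-learning," *Mach. Learn.*, vol. 8, pp. 279–292, 1992.

[9] C. Szepesvári and M. L. Littman, "A unified analysis of value-function-based reinforcement-learning algorithms," *Neural Comput.*, vol. 11, no. 8, pp. 2017–2060, 1999.

[10] M. J. Wainwright, "Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning," 2019, *arXiv:1905.06265*.

[11] D. Belomestny *et al.*, "Mathematical methods of reinforcement learning," 2026, *arXiv:2607.06935*.

[12] L. Szlak and O. Shamir, "Convergence results for Q-learning with experience replay," 2021, *arXiv:2112.04213*.

[13] L. Szlak and O. Shamir, "Replay for safety," 2021, *arXiv:2112.04229*.

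[14] H.-D. Lim and D. Lee, "Finite-time analysis of temporal difference learning with experience replay," *Trans. Mach. Learn. Res.*, 2024, *arXiv:2306.09746*.

[15] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York, NY, USA: Springer, 2003.

[16] C. Derman and J. Sacks, "On Dvoretzky's stochastic approximation theorem," *Ann. Math. Statist.*, vol. 30, no. 2, pp. 601–606, 1959.

[17] D. Williams, *Probability With Martingales*. Cambridge, U.K.: Cambridge Univ. Press, 1991.
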